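\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\rk}{\operatorname{rk}}
\newtheorem{ass}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}
\title{\Large\bf Large-Dimensional Dynamic Factor Models: Sharp Rates for Cointegration Vectors and Common Shocks with Idiosyncratic Unit Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider $n$ series observed over $T$ periods and driven by strong $I(1)$ factors that follow a possibly singular Vector Error Correction Model. The number of factors and a bound on the lag order are known, and shocks are serially independent with four moments. Every series may have a linear trend, and $n$ and $T$ may diverge at any relative speed. We prove that: (i)~with any number of $I(1)$ idiosyncratic components, the cointegration space can be estimated at rate $T^{-1}+T^{-1/2}n^{-1/4}+n^{-1}$ and the common shocks at rate $T^{-1/2}+n^{-1/4}$; (ii)~these rates become $T^{-1}$ and $T^{-1/2}+n^{-1/2}$ if the factors are pervasive in an unknown group of series with $I(0)$ idiosyncratic components, and the remaining idiosyncratic components have long-run variances bounded away from zero; and (iii)~in both cases impulse-response functions are estimated at rate $T^{-1/2}+n^{-1}$, uniformly over all horizons. When at least one common shock is transitory we prove matching minimax lower bounds; for the cointegration space this is done for an explicit family of factor dynamics. The results improve the main proposition of Barigozzi, Lippi and Luciani (2021).
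\end{abstract}

\section{Introduction}

Large-dimensional Dynamic Factor Models (DFM) are a standard device for recovering macroeconomic shocks, and the associated impulse-response functions (IRF), from many time series (Forni, Giannone, Lippi and Reichlin, 2009; Lippi, Deistler and Anderson, 2022). For data in levels the model is
\begin{equation}\label{model}
y_{it}=a_i+b_it+\lambda_i'F_t+\xi_{it},\qquad \Delta F_t=C(L)u_t,\qquad i=1,\dots,n,
\end{equation}
with $r$ factors $F_t$, $q\le r$ common shocks $u_t$, and idiosyncratic components $\xi_{it}$. The factors are cointegrated if $r>q$ or if some shocks are transitory. They are then naturally described by a Vector Error Correction Model (VECM); see Barigozzi, Lippi and Luciani (2020).

The estimation theory for \eqref{model} is due to Barigozzi, Lippi and Luciani (2021), henceforth BLL, who build on Bai and Ng (2004). They estimate the factors by principal components and apply Johansen's procedure to the estimates. Suppose that $O(n^\delta)$ idiosyncratic components are $I(1)$ and $O(n^\eta)$ series have a trend, where $\delta,\eta<1$, and that $\sqrt T/n\to0$. Their Proposition~1 gives the rate
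\[
\vartheta=\max\big(T^{1/2}n^{-1+(\delta+\eta)/2},\ T^{1/2}n^{-(1-\eta)},\ n^{-(1-\delta)/2},\ n^{-(1-\eta)/2},\ T^{-1/2}\big)
\]
for the shocks, the short-run coefficients and the IRFs, and the rate $T^{-1/2}\vartheta$ for the cointegration vectors. If $n\asymp T$, then $\vartheta\to0$ only when $\eta<1/2$ and $\delta+\eta<1$. Yet in the two datasets of BLL about half of the series have a trend, and nearly half have an idiosyncratic unit root.

How much of this loss is unavoidable? We show that linear trends do not affect the optimal rates. Idiosyncratic unit roots affect the rates for the shocks and the cointegration space, but not the rate for the IRFs. We keep from BLL the finite-order VECM, strong factors, fourth moments and weak cross-correlation. We place no limit on the number of trends or on $n/T$.

\smallskip\noindent A. With any number of idiosyncratic unit roots or near-unit roots, the cointegration space is estimable at rate $T^{-1}+T^{-1/2}n^{-1/4}+n^{-1}$ and the shocks at rate $T^{-1/2}+n^{-1/4}$ (Proposition~\ref{p:all}). The first step is a closed-form estimator of the VECM, whose IRFs converge at rate $T^{-1/2}+n^{-1}$ uniformly over horizons (Proposition~\ref{p:irf}).

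\smallskip\noindent B. Suppose that the $I(0)$ and $I(1)$ idiosyncratic components are separated by a gap in long-run variance, and that the factors are pervasive in the $I(0)$ group. Then the rates become $T^{-1}$ and $T^{-1/2}+n^{-1/2}$ (Proposition~\ref{p:screen}). The group need not be known, and it may be a minority of the panel.

\smallskip\noindent C. If at least one shock is transitory, no estimator improves on the rates for shocks and IRFs in the minimax sense. The same holds for the cointegration space for an explicit family of factor dynamics (Proposition~\ref{p:low}). In particular, the term $n^{-1/4}$ cannot be replaced by the usual $n^{-1/2}$.

\smallskip
Ours are new estimators, not new bounds for those of BLL. As for other work, Barigozzi and Luciani (2019) estimate the common component of a non-stationary DFM by quasi maximum likelihood, taking the $I(1)$ idiosyncratic components to be known and $o(n)$ in number. Forni, Gambetti, Lippi and Sala (2025) prove consistency for singular VARs in common components. Bauer (2025) studies subspace methods for an observed over-differenced process. The order $T^{-1/2}+n^{-1}$ is familiar from stationary factor-augmented regressions (Bai and Ng, 2006). We know of no earlier version of Propositions~\ref{p:all} and~\ref{p:screen} or of the corresponding lower bounds.

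Several ingredients are borrowed. Proposition~\ref{p:irf} uses the realization algorithm of Ho and Kalman (1966) and minimum-norm solutions of singular Yule--Walker equations (Chen, Anderson, Deistler and Filler, 2011). Reading cointegration off a long-run covariance matrix goes back to Phillips and Ouliaris (1988), and our estimator of that matrix is of the type of Welch (1967); see also M\"uller and Watson (2013) on low-frequency averages. Estimated factors are nearly cointegrated, in a sense close to that of Jansson and Haldrup (2002). The balance behind the exponent $1/4$ is the one known for diffusions observed with noise (Gloter and Jacod, 2001; Jacod et al., 2009). Classifying estimated idiosyncratic components one at a time is an idea of Bai and Ng (2004).

Section~\ref{s:model} states the assumptions. Section~\ref{s:est} defines the estimators and gives their rates, Section~\ref{s:low} gives the lower bounds, and Section~\ref{s:end} concludes. The propositions are proved in Appendix~\ref{a:prop} and the lemmas in Appendix~\ref{a:lem}.

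\section{The non-stationary Dynamic Factor model}\label{s:model}

\subsection{Cointegration and transitory shocks}

We observe $y_t=(y_{1t}\cdots y_{nt})'$ for $t=0,\dots,T$. Write $\Lambda=(\lambda_1\cdots\lambda_n)'$, $C(z)=\sum_kC_kz^k$, $K=C_0$ and $\Phi_k=\sum_{l\le k}C_l$. The responses of series $i$ to the $q$ shocks at horizon $k$ are $\phi_{ik}'=\lambda_i'\Phi_k$.

Let $\tau=\rk C(1)$. The cointegration rank is $c=r-\tau$, and the number of transitory shocks is $d=q-\tau$. The cointegration space is the orthogonal complement of the column space of $C(1)$. We denote by $\Pi$ the orthogonal projector on it. For an invertible matrix $H$, we denote by $\Pi_H$ the same projector for the factors $HF_t$.

\subsection{Assumptions on common and idiosyncratic components}

Throughout, $M\ge1$ is a constant that does not depend on $n$ or $T$.

\begin{ass}[Common shocks and factors]\label{A1}
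(a) The $u_t$, $t\ge0$, are independent, with mean zero, covariance $I_q$ and $\E u_{jt}^4\le M$.
(b) $C(z)$ is rational with no poles in $|z|\le1$, $\rk K=q$, $\tau\ge1$, and $\sum_kC_kC_k'$ is non-singular.
(c) For some $p\ge1$, and a basis $\beta$ of the cointegration space,
\begin{equation}\label{vecm}
\Delta F_t=\alpha\beta'F_{t-1}+\sum_{k=1}^pG_k\Delta F_{t-k}+Ku_t .
\end{equation}
\end{ass}

\begin{ass}[Loadings]\label{A2}
$\|\lambda_i\|\le M$ for all $i$, and $n^{-1}\Lambda'\Lambda\ge M^{-1}I_r$.
\end{ass}

\begin{ass}[Idiosyncratic components]\label{A3}
$\Delta\xi_{it}=d_i(L)\eps_{it}$ with $\sum_k|d_{ik}|\le M$. The vectors $\eps_t$, $t\ge0$, are independent, and independent of the process $u_t$. They have mean zero, $\E\eps_{it}^4\le M$, and a covariance matrix $\Gamma^\eps$ with $\max_i\sum_j|\Gamma^\eps_{ij}|\le M$.
\end{ass}

\begin{ass}[Initial conditions]\label{A4}
$u_t,\eps_t,F_t$ and $\xi_t$ vanish for $t<0$.
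\end{ass}

The coefficients $a_i,b_i$ are arbitrary. The order $p$ need not be minimal, and the coefficients in \eqref{vecm} need not be unique.

Call $\xi_{it}$ \emph{uniformly $I(0)$} if $d_i(z)=(1-z)d_i^*(z)$ with $\sum_k|d^*_{ik}|\le M$. Let $n_1$ be the number of components that are not uniformly $I(0)$, and put
\[
\sigma=\sqrt{n_1}/n\le n^{-1/2},\qquad \varrho=T^{-1/2}+n^{-1}.
\]
The case $n_1=n$ is allowed. Among the upper bounds, only Proposition~\ref{p:screen} uses the next assumption.

\begin{ass}[A pervasive $I(0)$ group]\label{A5}
For all $i$, $d_i(z)=d_i(1)+(1-z)d_i^*(z)$ with $\sum_k|d_{ik}^*|\le M$. With $\cI_0=\{i:d_i(1)=0\}$: (a) $n^{-1}\sum_{i\in\cI_0}\lambda_i\lambda_i'\ge M^{-1}I_r$; (b) $d_i(1)^2\Gamma_{ii}^\eps\ge M^{-1}$ for $i\notin\cI_0$.
\end{ass}

\begin{rem}\upshape
BLL give each $\xi_{it}$ an autoregressive root $\rho_i$, and their proofs bound the resulting filters uniformly in $i$. We accordingly read their conditions as requiring that the roots other than $\rho_i=1$ stay away from the unit circle. Their assumptions then imply Assumptions~\ref{A1}--\ref{A4} for large $n$, with $n_1=O(n^\delta)$. They also imply Assumption~\ref{A5}, except for part~(b), which is an additional condition.
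\end{rem}

Our bounds are uniform over classes of models. Fix $C^\circ(z)$ satisfying Assumption~\ref{A1}(b)--(c). The class $\cP$ contains all models satisfying Assumptions~\ref{A1}--\ref{A4} with
\[
C(z)=UC^\circ(z)V,\qquad \|U^{\pm1}\|\le M,\quad\|V^{\pm1}\|\le M .
\]
The subclass in which Assumption~\ref{A5} also holds is $\cP_0$. A statement ``in $\cP$'' holds along every sequence of models in the class with $\min(n,T)\to\infty$, and along every sequence of indices $i$ or $t$. The estimators use $r$ and $p$. They do not use $q$, $c$, $C^\circ$ or $M$.

\section{Estimation}\label{s:est}

\subsection{Loadings and common factors}

Let $Y$ be the $n\times T$ matrix with columns $\Delta y_t-\overline{\Delta y}$ and rows $Y_i$. Let $\wh W$ contain the $r$ leading orthonormal eigenvectors of $YY'$. As in BLL, set $\wh\Lambda=\sqrt n\,\wh W$. Define
\[
\wh F_t=\wh\Lambda'y_t/n,\qquad H=\wh\Lambda'\Lambda/n,\qquad f=(f_1\cdots f_T)=\wh\Lambda'Y/n,\qquad \wh\Gamma_h=T^{-1}\sum_{t>h}f_tf_{t-h}' .
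\]
The series $\wh F_t$ still contains a linear trend, which every later step removes exactly. Put $\Gamma_h=\sum_kC_{k+h}C_k'$.

\begin{lem}\label{l:pc}
In $\cP$, $\|H\|$ and $\|H^{-1}\|$ are bounded by a constant with probability tending to one. Moreover: (i) $\|\wh\Gamma_h-H\Gamma_hH'\|=O_p(\varrho)$ for fixed $h$; (ii) $n^{-1/2}\|\wh\Lambda-\Lambda H^{-1}\|=O_p(\varrho)$; (iii) $\|\wh\lambda_i'-\lambda_i'H^{-1}\|=O_p(\varrho)$.
\end{lem}

\subsection{The VECM and the IRFs}\label{s:irf}

The error in $\wh F_t$ can contain a random walk, so we avoid sample moments of levels. Let $Z_t=((\Pi F_t)',\Delta F_t')'$. In Appendix~\ref{a:prop} we show that the autocovariances of its stationary version are
\begin{equation}\label{GZ}
\Gamma_h^Z=\begin{pmatrix}-\Pi\sum_{l>h}(l-h)\Gamma_l\,\Pi&\ -\Pi\sum_{l>h}\Gamma_l\\[2pt] \sum_{l\ge h}\Gamma_l\,\Pi&\Gamma_h\end{pmatrix},\quad h\ge0,\qquad\Gamma^Z_{-h}=\Gamma_h^{Z\prime}.
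\end{equation}
Thus all the moments that the VECM requires can be rebuilt from differences.

For a matrix $X$, let $X^+$ be its Moore--Penrose inverse. Let $X_\kappa$ be $X$ with its singular values not exceeding $\kappa$ set to zero. Take $\kappa=\sqrt\varrho$ and $m=r(p+1)$. Let $J$ select the first $r$ of $mr$ rows, and let $J_1=(I_r\ 0)$, $J_2=(0\ I_r)$.

\begin{enumerate}
\item Form $\wh{\mathcal H}=(\wh\Gamma_{i+j-1})_{i,j=1}^m$ and $\wh A=(\wh\Gamma_{i+j})_{i,j=1}^m\,\wh{\mathcal H}_\kappa^+$. Put $\Gamma_0^*=\wh\Gamma_0$ and $\Gamma^*_h=J\wh A^{h-1}\wh{\mathcal H}J'$ for $h\ge1$.
\item Put $\wh\Omega=\Gamma_0^*+\sum_{h\ge1}(\Gamma_h^*+\Gamma_h^{*\prime})$, $\wh\Pi=I_r-\wh\Omega_\kappa\wh\Omega_\kappa^+$ and $\wh c=\rk\wh\Pi$.
\item Compute $\wh\Gamma_h^Z$ from \eqref{GZ} using $\Gamma_l^*$ and $\wh\Pi$, and symmetrize $\wh\Gamma^Z_0$. Put
\[
\wh{\mathcal T}=(\wh\Gamma^Z_{j-i})_{i,j=1}^p,\quad\wh{\mathcal R}_k=(\wh\Gamma^Z_{k+1}\cdots\wh\Gamma^Z_{k+p}),\quad
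\wh B=J_2\wh{\mathcal R}_0\wh{\mathcal T}_\kappa^+,\quad\wh\Theta_k=\wh\Gamma_k^ZJ_2'-\wh{\mathcal R}_k\wh B'.
\]
\item Put $\wh\Sigma=(J_2\wh\Theta_0)_\kappa$ and $\wh q=\rk\wh\Sigma$. Let $\wh K$ be $r\times\wh q$ with $\wh K\wh K'=\wh\Sigma$. Finally,
\[
\wh\Psi_k=\wh\Pi J_1\wh\Theta_k+(I_r-\wh\Pi)\sum_{l=0}^kJ_2\wh\Theta_l,\qquad\wh\phi_{ik}'=\wh\lambda_i'\wh\Psi_k(\wh K^+)'.
\]
\end{enumerate}
The infinite sums are geometric series in $\wh A$, so they have closed forms. If a step is not well defined, the estimators are given arbitrary values; the probability of this tends to zero. We write $B_H$ for the population value of $\wh B$ for the factors $HF_t$.

\begin{prop}[VECM and IRFs]\label{p:irf}
In $\cP$, $\PP(\wh q=q,\ \wh c=c)\to1$, and there is a random orthogonal $q\times q$ matrix $R$ such that:
\begin{itemize}
\item[(i)] $\|\wh\Pi-\Pi_H\|+\|\wh B-B_H\|+\|\wh KR-HK\|=O_p(T^{-1/2}+n^{-1})$;
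\item[(ii)] given $i$, $\ \sup_{k\ge0}\|\wh\phi_{ik}'R-\phi_{ik}'\|=O_p(T^{-1/2}+n^{-1})$.
\end{itemize}
\end{prop}

\begin{rem}\upshape
The matrix $R$ is the usual indeterminacy, to be removed by economic restrictions. To obtain the coefficients of \eqref{vecm}, split $\wh B$ into $r\times r$ blocks $(\wh B_1^z,\wh B_1^\Delta,\dots,\wh B_p^z,\wh B_p^\Delta)$. By (i), the matrices $\sum_j\wh B_j^z\wh\Pi$ and $\wh B_k^\Delta-\sum_{j>k}\wh B_j^z\wh\Pi$ are within $O_p(\varrho)$ of the coefficients of a VECM for $HF_t$. When \eqref{vecm} is unique, these coefficients are $H\alpha\beta'H^{-1}$ and $HG_kH^{-1}$.
\end{rem}

\subsection{Cointegration vectors and shocks with any number of idiosyncratic unit roots}\label{s:all}

Choose an integer $\ell$ with $3\le\ell\le T/(r+1)$, and let $N=\lfloor T/\ell\rfloor$. For a series $x_1,\dots,x_T$ define the tapered block sums
\[
x^{[j]}=\sum_{l=1}^\ell w_l\,x_{(j-1)\ell+l},\qquad w_l=\sqrt{\frac2{\ell+1}}\,\sin\frac{\pi l}{\ell+1},\qquad j=1,\dots,N.
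\]
Take the centered sample covariance matrix of $(\Delta\wh F)^{[1]},\dots,(\Delta\wh F)^{[N]}$. Our estimator $\wh\Pi^{(\ell)}$ of the cointegration space is the projector on the eigenvectors of its $\wh c$ smallest eigenvalues.

For each date $s$ fix a window of $\ell$ consecutive dates in $\{0,\dots,T\}$ that contains $s$. Let $\mathsf D_sx$ be the residual at $s$ from regressing the series $x$ on a constant and a trend within that window. For $p<t\le T$, the shocks are estimated by
\begin{equation}\label{uhat}
\wh u_t=\wh K^+\big\{f_t-\wh B(\wh Z_{t-1}'\cdots\wh Z_{t-p}')'\big\},\qquad\wh Z_s=\big((\wh\Pi^{(\ell)}\mathsf D_s\wh F)',\ f_s'\big)'.
\end{equation}

\begin{prop}[Unrestricted idiosyncratic persistence]\label{p:all}
In $\cP$, with $R$ as in Proposition~\ref{p:irf}:
\begin{itemize}
\item[(i)] $\|\wh\Pi^{(\ell)}-\Pi_H\|=O_p\big(\ell^{-2}+\sigma^2+(\ell^{-1}+\sigma)\sqrt{\ell/T}\big)$;
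\item[(ii)] given $t$, $\ \|\wh u_t-Ru_t\|=O_p\big(\ell^{-1/2}+\sigma\ell^{1/2}+n^{-1/2}\big)$.
\end{itemize}
In particular, whatever the value of $n_1$, the choice $\ell\asymp\min(T,\sqrt n)$ gives
\[
\|\wh\Pi^{(\ell)}-\Pi_H\|=O_p\big(T^{-1}+T^{-1/2}n^{-1/4}+n^{-1}\big),\qquad\|\wh u_t-Ru_t\|=O_p\big(T^{-1/2}+n^{-1/4}\big).
\]
\end{prop}

\begin{rem}\upshape
An estimated cointegration relation is a stationary series plus a random walk with steps of size at most of order $\sigma$. Detrending over $\ell$ dates distorts the first by $\ell^{-1/2}$ and leaves $\sigma\ell^{1/2}$ of the second. The two errors balance at $\ell=1/\sigma$, and this is the source of $n^{-1/4}$.
\end{rem}

\subsection{Cointegration vectors and shocks with a pervasive $I(0)$ group}

Under Assumption~\ref{A5} it pays to discard the series with a persistent idiosyncratic component. Let $\ell_0=\lfloor\varrho^{-1/4}\rfloor$. Let $\mathsf m(x)$ be the average over $j$ of $|x^{[j]}|$, computed with block length $\ell_0$. Define
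\[
\wh\cI_0=\big\{i:\ \|Y_i\|^2\le\ell_0T,\ \ \mathsf m(Y_i-\wh\lambda_i'f)\le\ell_0^{-1/2}\big\},\qquad\wh Q=n^{-1}\sum_{i\in\wh\cI_0}\wh\lambda_i\wh\lambda_i',
\]
\[
\wt F_t=\wh Q^{-1}n^{-1}\sum_{i\in\wh\cI_0}\wh\lambda_iy_{it},\qquad\wt H=\wh Q^{-1}n^{-1}\sum_{i\in\wh\cI_0}\wh\lambda_i\lambda_i'.
\]
Let $\wt\Pi$ and $\wt u_t$ be the estimators of Section~\ref{s:all} with $\wt F$ in place of $\wh F$ and with $\ell=\lfloor T/(r+1)\rfloor$. The quantities $f_t,\wh B,\wh K$ are unchanged.

\begin{prop}[A pervasive $I(0)$ group]\label{p:screen}
In $\cP_0$, $\|\wt H-H\|=O_p(\varrho)$ and: (i) $\|\wt\Pi-\Pi_{\wt H}\|=O_p(T^{-1})$; (ii) given $t$, $\|\wt u_t-Ru_t\|=O_p(T^{-1/2}+n^{-1/2})$.
\end{prop}

The proof does not need $\wh\cI_0=\cI_0$. It bounds the total contribution of the misclassified series, which is why $n$ may be arbitrarily large relative to $T$.

\begin{rem}[Comparison with BLL]\upshape
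We always have $\varrho=O(\vartheta)$. If $n_1=O(n^\delta)$, then $\sigma\sqrt T=O(\vartheta)$. So already with $\ell\asymp T$, which needs no knowledge of $\delta$, the bounds of Proposition~\ref{p:all} are $O(T^{-1/2}\vartheta)$ and $O(\vartheta)$. For $n\asymp T$ the rates are as follows.
\begin{center}
\begin{tabular}{lccc}\hline
&Cointegration&Shocks&IRFs\\\hline
BLL, $\delta=\eta=1/3$&$T^{-2/3}$&$T^{-1/6}$&$T^{-1/6}$\\
BLL, $\delta=\eta=1/2$&$T^{-1/2}$&$1$&$1$\\
Class $\cP$&$T^{-3/4}$&$T^{-1/4}$&$T^{-1/2}$\\
Class $\cP_0$&$T^{-1}$&$T^{-1/2}$&$T^{-1/2}$\\\hline
\end{tabular}
\end{center}
There is one difference in centering. BLL refer the cointegration vectors to normalized true factors, up to sign. We refer them to $HF_t$ or $\wt HF_t$, the coordinates in which the factors are estimated and the error correction term is formed. Shocks and IRFs do not depend on these coordinates.
\end{rem}

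\section{Lower bounds}\label{s:low}

Say that a target $\theta$ has \emph{lower bound} $s_{nT}$ in a class if the following holds for some $c_0>0$ and all large $n,T$. For every estimator $\wh\theta$, even one that is given $\Lambda$ and all $a_i,b_i$, the class contains a Gaussian model with $\PP(\|\wh\theta-\theta\|\ge c_0s_{nT})\ge1/4$.

\begin{prop}[Lower bounds]\label{p:low}
Let $C^\circ$ have $d\ge1$, and let $M$ be large enough, depending on $C^\circ$.
\begin{itemize}
\item[(i)] $\|\phi_{10}\|$ has lower bound $T^{-1/2}+n^{-1}$ in $\cP_0$, and hence in $\cP$.
\item[(ii)] For $T/2\le t\le T$, $\|u_t\|$ has lower bound $T^{-1/2}+n^{-1/4}$ in $\cP$ and $T^{-1/2}+n^{-1/2}$ in $\cP_0$.
\item[(iii)] Let $C^\circ(z)$ be block diagonal with leading block $\operatorname{diag}(1,1-z)$. The other block may be singular or absent. Then $\Pi$ has lower bound $T^{-1}+T^{-1/2}n^{-1/4}+n^{-1}$ in $\cP$ and $T^{-1}$ in $\cP_0$.
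\end{itemize}
\end{prop}

Parts (i) and (ii) concern norms, so they hold for every choice of the rotation $R$. Part (iii) also covers the targets $\Pi_H$ and $\Pi_{\wt H}$. Indeed, $H$ is observable when $\Lambda$ is known. Multiplying an estimated cointegration space of $HF_t$ by $H'$ then gives one for $F_t$, with an error of the same order. The same holds for $\wt H$.

\section{Conclusions}\label{s:end}

With strong factors that follow a finite-order VECM, consistent estimation of the cointegration space, the shocks and the IRFs requires no limit on the number of trends, on the number of idiosyncratic unit roots, or on $n/T$. When some shock is transitory, unrestricted idiosyncratic persistence has a cost, which appears in the shocks and in the cointegration space. A separated and pervasive $I(0)$ group removes this cost.

We do not claim optimality when $d=0$, or for intermediate values of $n_1$ in Proposition~\ref{p:all}. The tuning sequences were chosen to make the proofs simple, and their finite-sample calibration is not studied here.

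\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bai, J. and S. Ng (2002). Determining the number of factors in approximate factor models. \emph{Econometrica} 70.

Bai, J. and S. Ng (2004). A PANIC attack on unit roots and cointegration. \emph{Econometrica} 72.

Bai, J. and S. Ng (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. \emph{Econometrica} 74.

Barigozzi, M., M. Lippi and M. Luciani (2020). Cointegration and error correction mechanisms for singular stochastic vectors. \emph{Econometrics} 8.

Barigozzi, M., M. Lippi and M. Luciani (2021). Large-dimensional dynamic factor models: estimation of impulse-response functions with $I(1)$ cointegrated factors. \emph{Journal of Econometrics} 221. arXiv:1602.02398.

Barigozzi, M. and M. Luciani (2019). Quasi maximum likelihood estimation of non-stationary large approximate dynamic factor models. arXiv:1910.09841.

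Bauer, D. (2025). Using subspace algorithms for the estimation of linear state space models for over-differenced processes. arXiv:2502.09987.

Chen, W., B. D. O. Anderson, M. Deistler and A. Filler (2011). Solutions of Yule--Walker equations for singular AR processes. \emph{Journal of Time Series Analysis} 32.

Forni, M., L. Gambetti, M. Lippi and L. Sala (2025). Common components structural VARs. \emph{Journal of Business \& Economic Statistics}. doi:10.1080/07350015.2025.2495030.

Forni, M., D. Giannone, M. Lippi and L. Reichlin (2009). Opening the black box: structural factor models with large cross sections. \emph{Econometric Theory} 25.

Gloter, A. and J. Jacod (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM: Probability and Statistics} 5.

Ho, B. L. and R. E. Kalman (1966). Effective construction of linear state-variable models from input/output functions. \emph{Regelungstechnik} 14.

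Jacod, J., Y. Li, P. Mykland, M. Podolskij and M. Vetter (2009). Microstructure noise in the continuous case: the pre-averaging approach. \emph{Stochastic Processes and their Applications} 119.

Jansson, M. and N. Haldrup (2002). Regression theory for nearly cointegrated time series. \emph{Econometric Theory} 18.

Lippi, M., M. Deistler and B. Anderson (2022). High-dimensional dynamic factor models: a selective survey and lines of future research. arXiv:2202.07745.

M\"uller, U. and M. Watson (2013). Low-frequency robust cointegration testing. \emph{Journal of Econometrics} 174.

Phillips, P. C. B. and S. Ouliaris (1988). Testing for cointegration using principal components methods. \emph{Journal of Economic Dynamics and Control} 12.

Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Welch, P. (1967). The use of fast Fourier transform for the estimation of power spectra. \emph{IEEE Transactions on Audio and Electroacoustics} 15.

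Yu, Y., T. Wang and R. Samworth (2015). A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika} 102.
\par}

\appendix
\section{Technical appendix}\label{a:prop}

\subsection*{Norms and preliminary facts}
We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\lesssim$ hides constants that depend only on $C^\circ$, $p$ and $M$. We use three standard inequalities.
\begin{itemize}
\item \emph{Young:} $\|x*x^*\|_{\ell^2}\le\|x\|_{\ell^1}\|x^*\|_{\ell^2}$.
\item \emph{Burkholder:} martingale differences $D_s$ satisfy $\|\sum_sD_s\|_{L^4}^2\lesssim\sum_s\|D_s\|_{L^4}^2$.
\item \emph{Davis--Kahan} (Yu, Wang and Samworth, 2015, Theorem 2): let $S\ge0$ be $r\times r$, of rank $\tau$, with smallest positive eigenvalue $\mu$, and let $\wh S$ be symmetric. The projectors on the $\tau$ leading eigenvectors of $S$ and $\wh S$ differ in norm by $\lesssim\|\wh S-S\|/\mu$.
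\end{itemize}
Put $\check C_k=-\sum_{l>k}C_l$. These matrices decay geometrically, and $C(z)=C(1)+(1-z)\check C(z)$. Hence
\begin{equation}\label{BN}
F_t=C(1)\sum_{s\le t}u_s+\omega_t,\qquad\omega_t=\check C(L)u_t,\qquad\Pi_HHF_t=\Pi_HH\omega_t .
\end{equation}

\subsection{Proof of Proposition \ref{p:irf}}

\emph{Population identities.} In this paragraph and the next three, $u_t$ is a two-sided white noise and $z_t=\Pi\omega_t$ stands for $\Pi F_t$. Equation \eqref{vecm} is an identity between transfer functions, so it remains valid. Since $\Delta z_t=\Pi\Delta F_t$,
\[
z_t=z_{t-k}+\sum_{j=0}^{k-1}\Pi\Delta F_{t-j}=z_{t+k}-\sum_{j=1}^k\Pi\Delta F_{t+j}.
\]
Take covariances and let $k\to\infty$. The first expression gives $\E\Delta F_tz_{t-h}'=\sum_{l\ge h}\Gamma_l\Pi$. The second gives $\E z_t\Delta F_{t-h}'=-\Pi\sum_{l>h}\Gamma_l$ and $\E z_tz_{t-h}'=-\Pi\sum_{j\ge1}\sum_{l\ge h+j}\Gamma_l\Pi$. This proves \eqref{GZ}.

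Run steps 1--4 on $\gamma=(\Gamma_0,\dots,\Gamma_{2m})$ with $\kappa=0$, and drop the hats. By \eqref{vecm}, the vector stacking $\beta'z_t,\Delta F_t,\dots,\Delta F_{t-p+1}$ is a first-order autoregression of dimension at most $m$. So there is a minimal realization $\Gamma_h=\mathsf a\mathsf M^{h-1}\mathsf b$, $h\ge1$, of dimension at most $m$. Its observability and reachability matrices $\mathcal O,\mathcal C$ with $m$ blocks have full column and full row rank, respectively. The matrix $\mathsf M$ is stable, because $\mathcal O\mathsf M^h\mathcal C\to0$. We have $\mathcal H=\mathcal{OC}$, so $A=\mathcal O\mathsf M\mathcal O^+$. Thus $A$ is stable and $\Gamma_h^*=\Gamma_h$ for all $h$. It follows that $\Omega=C(1)C(1)'$, and step 2 returns $\Pi$.

By \eqref{vecm}, the residual from projecting $\Delta F_t$ on $Z_{t-1},\dots,Z_{t-p}$ is $Ku_t$. The matrix $B$ solves the normal equations of this projection. Therefore
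\begin{equation}\label{proj}
\Delta F_t-B(Z_{t-1}'\cdots Z_{t-p}')'=Ku_t .
\end{equation}
This is again an identity between transfer functions, so it also holds under Assumption~\ref{A4}. It gives $\Theta_k=\E Z_{t+k}u_t'K'$, whose blocks are $\Pi\Phi_kK'$ and $C_kK'$. Hence $\Sigma=KK'$ and $\Psi_k=\Phi_kK'$.

\emph{Constant ranks.} The ranks of $\mathcal H,\Omega,\mathcal T,\Sigma$ do not change when $C$ is replaced by $UCV$. This is clear for $\Omega$ and $\Sigma$. The rank of $\mathcal T$ is the dimension of the span of the coordinates of $\beta'z_{t-j}$ and $\Delta F_{t-j}$, $1\le j\le p$. The matrix $U$ leaves this span unchanged, and $V$ preserves linear relations among transfer functions. For $\mathcal H$, note that the closed span of $\{\Delta F_s,s\le t\}$ contains $z_t$, the mean-square limit of $k^{-1}\sum_{j=1}^k(z_t-z_{t-j})$. By \eqref{vecm} it therefore equals the closed span of $\{u_s,s\le t\}$. The rank of $\mathcal H$ is that of the infinite Hankel matrix of the $\Gamma_h$. This is the dimension of the space spanned by the projections of $\Delta F_{t+1},\Delta F_{t+2},\dots$ on that closed span. So it equals the rank of $(C_{i+j-1})_{i,j\ge1}$, which is invariant.

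\emph{Smoothness.} Let $\mathcal G$ be the compact set of vectors $\gamma$ generated by $UC^\circ V$ when $U^{\pm1}$ and $V^{\pm1}$ are bounded by a large constant. By Lemma~\ref{l:pc}, $\gamma_H=(H\Gamma_hH')_{h\le2m}$ lies in $\mathcal G$ with probability tending to one. The four matrices above are continuous in $(U,V)$ and have constant rank. So their non-zero singular values exceed some $2\kappa_0>0$ on $\mathcal G$.

Consider steps 1--4 with the fixed threshold $\kappa_0$. The maps $X\mapsto X_{\kappa_0}$ and $X\mapsto X^+_{\kappa_0}$ are smooth wherever $\kappa_0$ is not a singular value. Near a stable matrix, $A^h=(2\pi\mathrm i)^{-1}\oint z^h(zI-A)^{-1}dz$ on a fixed circle of radius less than one. So $A^h$ and its derivative with respect to $A$ decay geometrically in $h$, locally uniformly. The same then holds for $\Gamma_h^*,\Gamma_h^Z$ and $\Theta_h$ as functions of $\gamma$. Consequently
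\[
\gamma\mapsto\big(\mathcal H,\ \Omega,\ \mathcal T,\ J_2\Theta_0,\ \Pi,\ B,\ \Sigma,\ (\Psi_k)_{k\ge0}\big)
\]
is locally Lipschitz at each point of $\mathcal G$, with the supremum norm on the last entry. By compactness it is Lipschitz on a neighborhood of $\mathcal G$.

By Lemma~\ref{l:pc}(i), $\|\wh\gamma-\gamma_H\|=O_p(\varrho)=o_p(\kappa)$. So with probability tending to one, none of the four matrices to be truncated has a singular value in $[\kappa,\kappa_0]$. The thresholds $\kappa$ and $\kappa_0$ then give the same output at every step. Thus $\wh q=q$ and $\wh c=c$ with probability tending to one, and
\[
\|\wh\Pi-\Pi_H\|+\|\wh B-B_H\|+\|\wh\Sigma-HKK'H'\|+\sup_k\|\wh\Psi_k-H\Phi_kK'H'\|=O_p(\varrho).
\]

\emph{The rotation.} Put $K_H=HK$ and $R=\wh K'K_H(K_H'\wh\Sigma K_H)^{-1/2}$, which is orthogonal. Then $\wh KR=\wh\Sigma K_H(K_H'\wh\Sigma K_H)^{-1/2}$. This is smooth in $\wh\Sigma$ and equals $K_H$ at $\wh\Sigma=K_HK_H'$, which completes (i). Part (ii) follows from $\wh\phi_{ik}'R=\wh\lambda_i'\wh\Psi_k((\wh KR)^+)'$, Lemma~\ref{l:pc}(iii) and $\sup_k\|\Phi_k\|\lesssim1$. \hfill$\Box$

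\subsection{Proof of Proposition \ref{p:all}}

\emph{Part (i).} Set $w_l=0$ outside $1,\dots,\ell$. Then
\begin{equation}\label{taper}
\sum_lw_l^2=1,\qquad\sum_l(w_l-w_{l-1})^2\lesssim\ell^{-2},\qquad 1-\sum_lw_{l+k}w_l=\tfrac12\sum_l(w_{l+k}-w_l)^2\lesssim k^2\ell^{-2}.
\end{equation}
Write $\bar u_j=u^{[j]}$, $\bar\omega_j=(\Delta\omega)^{[j]}$ and $e_j=\wh\Lambda'(\Delta\xi)^{[j]}/n$. Let $S_{xx^*}$ denote a centered sample covariance over $j$, with divisor $N$. By \eqref{BN}, up to a vector that does not depend on $j$,
\[
(\Delta\wh F)^{[j]}=HC(1)\bar u_j+H\bar\omega_j+e_j .
\]

The $\bar u_j$ are independent, with covariance $I_q$ and bounded fourth moments. We claim that $\|S_{\bar u\bar u}^{-1}\|=O_p(1)$. It suffices to consider subsequences along which $N$ diverges or is constant. In the first case $S_{\bar u\bar u}\to_pI_q$. In the second case $\ell\to\infty$ and $\sum w_l^4\to0$, so the $\bar u_j$ are asymptotically standard normal by Lyapunov's theorem. Then $NS_{\bar u\bar u}$ converges in law to a Wishart matrix with $N-1\ge q$ degrees of freedom, which is non-singular almost surely.

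The matrix $HC(1)S_{\bar u\bar u}C(1)'H'$ thus has the range of $\Pi_H$ as its null space, and the inverse of its smallest positive eigenvalue is $O_p(1)$. The Davis--Kahan and Cauchy--Schwarz inequalities give
\begin{equation}\label{DK}
\|\wh\Pi^{(\ell)}-\Pi_H\|=O_p(1)\big(\|S_{\bar\omega\bar u}\|+\|S_{e\bar u}\|+\|S_{\bar\omega\bar\omega}\|+\|S_{ee}\|\big).
\end{equation}

By summation by parts, \eqref{taper} and Young's inequality, the coefficients of $\bar\omega_j$ on the shocks have Euclidean norm $\lesssim\ell^{-1}$. So $S_{\bar\omega\bar\omega}=O_p(\ell^{-2})$. Also by \eqref{taper},
\[
\E\bar\omega_j\bar u_j'=\sum_kC_k\Big(\sum_lw_{l+k}w_l-1\Big)=O(\ell^{-2}).
\]
Each entry of $N^{-1}\sum_j\bar\omega_j\bar u_j'$ is a quadratic form in the stacked shocks, with matrix $N^{-1}X_1'X_2$. Here $X_2$ has orthonormal rows and $\|X_1\|_F^2\lesssim N\ell^{-2}$. By \eqref{quad} its variance is $\lesssim N^{-1}\ell^{-2}$. The product of the two sample means is $O_p(\ell^{-1}N^{-1/2})$. Hence $S_{\bar\omega\bar u}=O_p(\ell^{-2}+\ell^{-1}N^{-1/2})$.

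The coefficients of $(\Delta\xi_i)^{[j]}$ on $(\eps_{is})_s$ have norm $\lesssim1$ for all $i$. They have norm $\lesssim\ell^{-1}$ if $\xi_{it}$ is uniformly $I(0)$. So Lemma~\ref{l:noise} applies with $v^2\lesssim n_1/n+\ell^{-2}$, and gives
\[
S_{ee}=O_p(\sigma^2+\ell^{-2}),\qquad S_{e\bar u}=O_p\big((\sigma+\ell^{-1})N^{-1/2}+T^{-1}\big).
\]
Since $T^{-1}\le\ell^{-1}N^{-1/2}$ and $N\asymp T/\ell$, part (i) follows from \eqref{DK}.

\emph{Part (ii).} We have $\mathsf D_sx=x_s-\sum_{s'}h_{s'}x_{s'}$, where the sum runs over the window and the least squares weights satisfy $\sum h_{s'}=1$ and $|h_{s'}|\le4/\ell$. So $\mathsf D_sx$ is also a combination of fewer than $\ell$ differences of $x$, with coefficients bounded by 4. In particular $\mathsf D_sF=O_p(\ell^{1/2})$. The operator $\mathsf D_s$ annihilates linear trends, so \eqref{BN} gives
\begin{equation}\label{ect}
\wh\Pi^{(\ell)}\mathsf D_s\wh F-\Pi_HHF_s=(\wh\Pi^{(\ell)}-\Pi_H)H\mathsf D_sF-\Pi_HH\sum_{s'}h_{s'}\omega_{s'}+\wh\Pi^{(\ell)}\wh\Lambda'\mathsf D_s\xi/n .
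\end{equation}
The first term is $O_p(\ell^{-1/2}+\sigma\ell^{1/2})$ by part (i). The second is $O_p(\ell^{-1/2})$ by Young's inequality. For the third, the coefficients of $\mathsf D_s\xi_i$ have norm $\lesssim\ell^{1/2}$ for all $i$, and $\lesssim1$ if $\xi_{it}$ is uniformly $I(0)$. Lemma~\ref{l:noise}(i), with $N=1$ and $v^2\lesssim1+\ell n_1/n$, bounds this term by $O_p(\sigma\ell^{1/2}+n^{-1/2}+T^{-1/2})$.

The same lemma with $v\lesssim1$, together with $\overline{\Delta F}=O_p(T^{-1/2})$, gives $f_s-H\Delta F_s=O_p(n^{-1/2}+T^{-1/2})$. So $\wh Z_s$ estimates $((\Pi_HHF_s)',(H\Delta F_s)')'$, which is $O_p(1)$, at the rate stated in (ii). That rate is at least of order $\varrho$. Now compare \eqref{uhat} with \eqref{proj} written for $HF_t$. By Proposition~\ref{p:irf}(i), the term in braces in \eqref{uhat} equals $HKu_t$ up to the stated error. Moreover $\wh K^+=R(HK)^++O_p(\varrho)$. This proves (ii).

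The last display of the proposition follows from $\sigma\le n^{-1/2}$. \hfill$\Box$

\subsection{Proof of Proposition \ref{p:screen}}

By Lemma~\ref{l:screen}, $\|\wh Q^{-1}\|=O_p(1)$. By Lemma~\ref{l:pc}(ii) and the Cauchy--Schwarz inequality,
\[
\wt H-H=\wh Q^{-1}n^{-1}\sum_{i\in\wh\cI_0}\wh\lambda_i(\lambda_i'-\wh\lambda_i'H)=O_p(\varrho).
\]
Up to a linear trend, $\wt F_t=\wt HF_t+\wt e_t$, where $\wt e_t=\wh Q^{-1}n^{-1}\sum_{i\in\wh\cI_0}\wh\lambda_i\xi_{it}$. So \eqref{DK} and \eqref{ect} hold with $\wt\Pi,\wt F,\wt H,\wt e_t$ in place of $\wh\Pi^{(\ell)},\wh F,H,\wh\Lambda'\xi_t/n$.

Now $\ell\asymp T$ and $N$ is bounded. Lemma~\ref{l:screen}, with $s_0\lesssim T^{-1}$ and $s_1\lesssim1$, gives $(\Delta\wt e)^{[j]}=O_p(T^{-1})$ for each $j$. All four terms in \eqref{DK} are therefore $O_p(T^{-1})$. This proves (i).

It follows that the first two terms in \eqref{ect} are $O_p(T^{-1/2})$. Lemma~\ref{l:screen}, with $s_0\lesssim1$ and $s_1\lesssim T^{1/2}$, shows that the third is $O_p(n^{-1/2}+T^{-1/2})$. The map $H\mapsto\Pi_HH$ is smooth, so \eqref{BN} gives
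\[
\Pi_{\wt H}\wt HF_s-\Pi_HHF_s=(\Pi_{\wt H}\wt H-\Pi_HH)\omega_s=O_p(\varrho).
\]
The comparison of \eqref{uhat} with \eqref{proj} in the previous proof now gives (ii). \hfill$\Box$

\subsection{Proof of Proposition \ref{p:low}}

We use a form of Le Cam's two-point method (Tsybakov, 2009, Chapter 2) that allows random targets. Let $\PP_0,\PP_1$ be two laws of a latent vector. Let the data be one fixed function of this vector, and let $\theta_0,\theta_1$ be two further functions of it. Suppose that under $\PP_k$ the pair (data, $\theta_k$) has the law of (data, target) in a model of the class. Suppose also that
\[
\mathrm{KL}(\PP_1,\PP_0)\le1/8,\qquad\PP_0(\|\theta_0-\theta_1\|\ge2s)\ge3/4 .
\]
The events $E_k=\{\|\wh\theta-\theta_k\|\ge s\}$ then satisfy $\PP_0(E_0)+\PP_0(E_1)\ge3/4$. By Pinsker's inequality the total variation distance is at most $1/4$. Hence $\max_k\PP_k(E_k)\ge1/4$. Each rate is a sum, so it suffices to treat its terms separately.

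Take $a_i=b_i=0$, and let $\mathsf e_j$ be the coordinate vectors of $\mathbb R^r$. Split the series into $r$ groups whose sizes $n^{(j)}$ differ by at most one. In group $j$ set $\lambda_i=(n/n^{(j)})^{1/2}\mathsf e_j$, so that $\Lambda'\Lambda=nI_r$. We call the idiosyncratic components \emph{RW} if $\Delta\xi_t=\eps_t$ and \emph{WN} if $\xi_t=\eps_t$, in both cases with $\eps_t\sim N(0,I_n)$. WN models belong to $\cP_0$. Since $d\ge1$, there is a unit vector $\mathsf v$ with $C^\circ(1)\mathsf v=0$, so that $C^\circ(z)\mathsf v=(1-z)\check C^\circ(z)\mathsf v$. Below, $c_1>0$ is a small constant.

\emph{Part (i).} Order the series so that $|\lambda_1'C^\circ(0)\mathsf v|\gtrsim1$. This is possible because $C^\circ(0)$ has rank $q$. Let
\[
\Delta y_{it}=\lambda_i'C^\circ(L)(u_t^*+\mathsf v\,\eps^*_{it}),
\]
where the $\eps^*_{it}$ are independent $N(0,1)$ variables. The latent vector is $(u^*,\eps^*)$.

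Under $\PP_0$ let $u_t^*=u_t+n^{-1/2}\mathsf v\chi_t$, with $u_t$ and the scalar $\chi_t$ independent and standard normal. This is the model with $C=C^\circ$, $d_i(z)=\lambda_i'C^\circ(z)\mathsf v$ and $\eps_{it}=\eps^*_{it}+n^{-1/2}\chi_t$. The row sums of $\Gamma^\eps$ equal 2.

Under $\PP_1$ let $u_t^*=Vu_t$, where $V^2=I_q+s\mathsf{vv}'$ and $s=n^{-1}+c_1T^{-1/2}$. This is the model with $C=C^\circ V$, the same $d_i$, and $\eps=\eps^*$.

Both models are in $\cP_0$. The two covariance matrices of $u_t^*$ differ by $c_1T^{-1/2}\mathsf{vv}'$, so $\mathrm{KL}\lesssim c_1^2$. The two values of $\|\phi_{10}\|^2$ are bounded and differ by $s(\lambda_1'C^\circ(0)\mathsf v)^2$. This proves (i).

\emph{Part (ii).} Generate the data with the filter $C^\circ$ and RW or WN components from latent inputs $(u^*,\eps^*)$. Under $\PP_0$ these inputs are standard normal, and $\theta_0=\|u_t^*\|$.

For the term $T^{-1/2}$, let $u^*=(1+s)u$ under $\PP_1$, with $s=c_1T^{-1/2}$. This is the model with $V=(1+s)I_q$, and $\theta_1=\|u_t^*\|/(1+s)$. Then $\mathrm{KL}\lesssim c_1^2$, and $|\theta_0-\theta_1|\gtrsim s$ with probability $3/4$.

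For the term in $n$, take a deterministic sequence $\psi_k$ with $\psi_t=1$ and $\psi_k=0$ for $k<0$. Under $\PP_1$ let
\[
u_k^*=u_k+s\psi_k\mathsf v,\qquad\eps_k^*=\eps_k-s\Lambda h_k,
\]
with $(u,\eps)$ standard normal. Here $h_k=\check C^\circ(L)\mathsf v\Delta\psi_k$ in the RW case and $h_k=\check C^\circ(L)\mathsf v\psi_k$ in the WN case. The two shifts cancel in the data. So under $\PP_1$ the data follow the original model with shocks $u$, and $\theta_1=\|u_t^*-s\mathsf v\|$. Moreover
\[
\mathrm{KL}=\frac{s^2}2\sum_{k=0}^T\big(\psi_k^2+n\|h_k\|^2\big).
\]
In the WN case take $\psi_k=1\{k=t\}$ and $s=c_1n^{-1/2}$.

In the RW case we may assume $\sqrt n\le T/2$, since otherwise $n^{-1/4}\lesssim T^{-1/2}$. Take $\psi_k=(1-|k-t|/\sqrt n)_+$ and $s=c_1n^{-1/4}$. Then $\sum\psi_k^2\lesssim n^{1/2}$ and $\sum\|h_k\|^2\lesssim\sum(\Delta\psi_k)^2\lesssim n^{-1/2}$.

In both cases $\mathrm{KL}\lesssim c_1^2$. As $s\to0$, the ratio $|\theta_0-\theta_1|/s$ tends to $|\mathsf v'u_t^*|/\|u_t^*\|$, which is positive $\PP_0$-almost surely. This proves (ii).

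\emph{Part (iii).} Compare $U=I_r$ with $U=I_r+s\mathsf e_2\mathsf e_1'$, for $0<s\le1$ and $V=I_q$. The two projectors $\Pi$ are at distance $s/\sqrt{1+s^2}$. In the second model $\Delta F_{2t}=su_{1t}+\Delta u_{2t}$, and the other factors are unchanged.

Take RW components. Let the latent vector consist of the data and of all common shocks except $u_{2t}$. Given those shocks, the two models differ only through the mean of
\[
n^{-1}\mathsf e_2'\Lambda'\Delta y_t=su_{1t}+\Delta u_{2t}+n^{-1}\mathsf e_2'\Lambda'\eps_t .
\]
The last term has variance $1/n$. The part of $\Delta y_t$ orthogonal to $\Lambda\mathsf e_2$ is conditionally independent of this series. Let $D$ be the $(T+1)\times(T+1)$ first-difference matrix. The eigenvalues of $DD'$ are $4\sin^2\{(2k-1)\pi/(4T+6)\}\gtrsim k^2/T^2$, for $k=1,\dots,T+1$. Hence
\[
\mathrm{KL}=\frac{s^2}2\operatorname{tr}(DD'+n^{-1}I)^{-1}\lesssim s^2\sum_{k\ge1}\frac1{k^2T^{-2}+n^{-1}}\lesssim s^2\min(T^2,\,T\sqrt n).
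\]
So we may take $s=c_1\max(T^{-1},T^{-1/2}n^{-1/4})$.

With WN components, add $\eps$ to the latent vector. The divergence becomes $\frac12s^2\operatorname{tr}(DD')^{-1}\lesssim s^2T^2$. This gives the bound $T^{-1}$ in $\cP_0$.

For the term $n^{-1}$, put $s=1/(4n)$ and keep $\Delta\xi_t=\eps_t$. In the second model replace $\Gamma^\eps=I_n$ by
\[
\Gamma^\eps=I_n-\Lambda\big\{s(\mathsf e_1\mathsf e_2'+\mathsf e_2\mathsf e_1')+s^2\mathsf e_2\mathsf e_2'\big\}\Lambda'.
\]
This matrix is at least $I_n/2$ and has bounded absolute row sums. The Gaussian white noise $\Lambda(\mathsf e_1+s\mathsf e_2)u_{1t}+\eps_t$ then has covariance $\Lambda\mathsf e_1\mathsf e_1'\Lambda'+I_n$, exactly as in the first model. So the data have the same law in the two models. \hfill$\Box$

\section{Proof of Lemma \ref{l:pc} and auxiliary lemmas}\label{a:lem}

Write $Y=\Lambda\cF+\Xi$, where $\cF$ and $\Xi$ contain the demeaned $\Delta F_t$ and $\Delta\xi_t$. Then $f=H\cF+\mathcal E$, with $\mathcal E=\wh\Lambda'\Xi/n$.

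Let $v_s$ be independent centered vectors of bounded dimension, with bounded fourth moments. For deterministic matrices $X_{ss'}$,
\begin{equation}\label{quad}
\operatorname{Var}\Big(\sum_{s,s'}v_s'X_{ss'}v_{s'}\Big)\lesssim\sum_{s,s'}\|X_{ss'}\|_F^2,
\end{equation}
because the terms that belong to different sets $\{s,s'\}$ are uncorrelated. In particular, let each of $x,x^*\in\mathbb R^T$ be the path of one coordinate of $\Delta F_t$, $\Delta\xi_t$ or $\Delta y_t-\E\Delta y_t$. By Young's inequality these paths are images of the stacked vectors $v_s=(u_s',\eps_{is},\eps_{js})'$ under matrices of bounded norm. For deterministic $X$ with $\|X\|\le1$, the form $x'Xx^*$ therefore has a matrix of bounded norm and of rank at most $T$. So
\begin{equation}\label{var}
\operatorname{Var}(T^{-1}x'Xx^*)\lesssim T^{-1}.
\end{equation}

\subsection{Proof of Lemma \ref{l:pc}}

Let $L_h$ be the shift matrix for which $\wh\Gamma_h=fL_hf'/T$. By \eqref{var}, all entries of $\cF L_h\cF'/T$, $\Xi L_h\cF'/T$, $\cF L_h\Xi'/T$ and $\Xi L_h\Xi'/T$ have variance $\lesssim T^{-1}$.

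The first matrix has mean $\Gamma_h+O(T^{-1/2})$, because the effect of the initial conditions decays geometrically and $\E\|\overline{\Delta F}\|^2\lesssim T^{-1}$. The next two have mean zero. The mean of entry $(i,j)$ of the last is $\Gamma^\eps_{ij}/T$ times the trace of a matrix of rank at most $T$ and norm at most $M^2$. So this mean is at most $M^2|\Gamma_{ij}^\eps|$ in absolute value, and the mean matrix has bounded absolute row and column sums. Bounding the fluctuations in Frobenius norm, we obtain
\begin{equation}\label{cov}
\frac{\|\Xi\|^2}{nT}=O_p(\varrho),\qquad\Big\|\frac{YL_hY'}{nT}-\frac{\Lambda\Gamma_h\Lambda'}n\Big\|=O_p(\varrho).
\end{equation}
Multiplying by $\wh W'$ on the left and $\wh W$ on the right gives (i).

Clearly $\|H\|\le M$. The matrix $\wh\Gamma_0$ is diagonal and contains the $r$ leading eigenvalues of $YY'/(nT)$. By Weyl's inequality and \eqref{cov}, these are bounded away from zero with probability tending to one. Part (i) then bounds $H^{-1}$.

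As in Bai and Ng (2002), we use the eigenvector equation
\begin{equation}\label{eig}
\wh\Lambda=\frac{YY'}{nT}\,\wh\Lambda\,\wh\Gamma_0^{-1}=T^{-1}Yf'\,\wh\Gamma_0^{-1}.
\end{equation}
Together with \eqref{cov} and $\Gamma_0H'\wh\Gamma_0^{-1}=H^{-1}+O_p(\varrho)$, it gives (ii).

By the moment bounds above, row $i$ of $YY'/T$ is $\lambda_i'\Gamma_0\Lambda'+x_1'+x_2'$, where $\|x_1\|_{\ell^1}\lesssim1$ and $\|x_2\|=O_p(\sqrt{n/T})$. By (ii),
\[
x_1'\wh\Lambda/n=x_1'\Lambda H^{-1}/n+O_p(\varrho n^{-1/2})=O_p(\varrho).
\]
Also $x_2'\wh\Lambda/n=O_p(T^{-1/2})$. Row $i$ of \eqref{eig} now gives (iii). \hfill$\Box$

\subsection{Auxiliary lemmas}

The next lemma deals with the dependence between $\wh\Lambda$ and the idiosyncratic components. It needs no condition on cross-sectional cumulants or on $n/T$.

\begin{lem}\label{l:noise}
In $\cP$, let $\zeta_1,\dots,\zeta_N$, $N\le T$, be $n$-vectors. Suppose that each has coordinates $\sum_{s=0}^Tg_{is}\eps_{is}$, with deterministic coefficients that may depend on $j$ and satisfy $n^{-1}\sum_i\|g_i\|^2\le v^2$. Put $e_j=\wh\Lambda'\zeta_j/n$. Then:
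\begin{itemize}
\item[(i)] $N^{-1}\sum_j\|e_j\|^2=O_p\big(v^2(n^{-1}+T^{-2})\big)$;
\item[(ii)] if $\bar u_1,\dots,\bar u_N$ are centered, mutually uncorrelated functions of the common shocks with covariance $I_q$, then $S_{e\bar u}=O_p\big(v\{(nN)^{-1/2}+T^{-1}\}\big)$.
\end{itemize}
\end{lem}

\noindent\textbf{Proof.} We first show that each $\zeta=\zeta_j$ satisfies
\begin{equation}\label{three}
\E\|\zeta\|^2\lesssim nv^2,\qquad\E\|\Lambda'\zeta\|^2\lesssim nv^2,\qquad\E\|\cF\Xi'\zeta\|^2\lesssim v^2(nT+n^2).
\end{equation}
The first two bounds follow from $\|\Gamma^\eps\|\le M$ and $\|\lambda_i\|\le M$.

For the third, $\cF$ is already demeaned, so $\cF\Xi'\zeta=\cF x$ with $x_t=\Delta\xi_t'\zeta$. The vector $x$ is independent of $\cF$. Conditioning on $x$ and using Young's inequality gives $\E\|\cF x\|^2\lesssim\E\|x\|^2$. Now split
\[
x_t=\sum_{s\ne s'}\sum_id_{i,t-s}\,g_{is'}\,\eps_{is}\eps_{is'}+\sum_i\sum_sd_{i,t-s}\,g_{is}\,\eps_{is}^2 .
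\]
For $s\ne s'$ and any numbers $k_i$,
\[
\E\Big(\sum_ik_i\eps_{is}\eps_{is'}\Big)^2=\sum_{i,i'}k_ik_{i'}(\Gamma^\eps_{ii'})^2\le M^2\sum_ik_i^2 .
\]
Terms with different sets $\{s,s'\}$ are uncorrelated. So the first part of $x_t$ has second moment $\lesssim\sum_i\|g_i\|^2\le nv^2$ for each $t$. By Young's inequality, the Euclidean norm over $t$ of the second part is at most $M\sum_i(\sum_sg_{is}^2\eps_{is}^4)^{1/2}$. The $L^2$ norm of this sum is $\lesssim\sum_i\|g_i\|\le nv$. This proves \eqref{three}.

By \eqref{eig}, $\wh\Lambda=\Lambda D_1+T^{-1}\Xi\cF'D_2+\sqrt n\,D_3$, where
\[
D_1=T^{-1}\cF f'\wh\Gamma_0^{-1},\qquad D_2=H'\wh\Gamma_0^{-1},\qquad D_3=(nT)^{-1}\Xi\Xi'\wh W\wh\Gamma_0^{-1}.
\]
Both $D_1$ and $D_2$ are $O_p(1)$. The second bound in \eqref{three}, applied to each $\Delta\xi_t$, gives $\E\|\Xi'\Lambda\|_F^2\lesssim nT$. So by Lemma~\ref{l:pc}(ii) and \eqref{cov},
\[
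\|D_3\|\le O_p(1)\,\frac{\|\Xi\|}{\sqrt{nT}}\,\frac{\|\Xi'\Lambda\|}{n\sqrt T}+O_p(\varrho^2)=O_p(n^{-1/2}+T^{-1}).
\]
We have
\[
e_j=D_1'\frac{\Lambda'\zeta_j}n+D_2'\frac{\cF\Xi'\zeta_j}{nT}+D_3'\frac{\zeta_j}{\sqrt n},
\]
and (i) follows from \eqref{three}.

For (ii), any vectors $x_j$ that are jointly independent of the common shocks satisfy $\E\|S_{x\bar u}\|_F^2\le qN^{-1}\max_j\E\|x_j\|^2$. Apply this to $\Lambda'\zeta_j/n$ and to $\zeta_j/\sqrt n$. By the Cauchy--Schwarz inequality and \eqref{three}, the middle term contributes $O_p(v\{(nT)^{-1/2}+T^{-1}\})$. \hfill$\Box$

\begin{lem}\label{l:screen}
In $\cP_0$, $\|\wh Q^{-1}\|=O_p(1)$. Let $\zeta_i=\sum_{s=0}^Tg_{is}\eps_{is}$ have deterministic coefficients, with $\|g_i\|\le s_0$ for $i\in\cI_0$ and $\|g_i\|\le s_1$ otherwise. Then
\[
\Big\|n^{-1}\sum_{i\in\wh\cI_0}\wh\lambda_i\zeta_i\Big\|=O_p\big(s_0(n^{-1/2}+T^{-1/2})+s_1T^{-1}\big).
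\]
\end{lem}

\noindent\textbf{Proof.} Note that $\ell_0\to\infty$, $\ell_0^8\le T$ and $\sqrt\varrho\le\ell_0^{-2}$. The seminorm $\mathsf m$ satisfies
\begin{equation}\label{semi}
\mathsf m(x)\lesssim\sqrt{\ell_0/T}\,\|x\|,\qquad\mathsf m(x)\lesssim\sqrt{\ell_0}\,T^{-1}\|x\|_{\ell^1}.
\end{equation}

\emph{The infeasible statistic.} Let $\mu_i=\E\,\mathsf m(\Delta\xi_i)$. By Assumption~\ref{A5} and \eqref{taper}, $(\Delta\xi_i)^{[j]}$ differs from $X=d_i(1)\eps_i^{[j]}$ by $O(\ell_0^{-1})$ in $L^2$. So $\mu_i\lesssim\ell_0^{-1}$ on $\cI_0$. Off $\cI_0$, we have $\E X^2\ge M^{-1}$ and $\E X^4\lesssim1$. H\"older's inequality gives $\E|X|\ge(\E X^2)^{3/2}(\E X^4)^{-1/2}$. Hence $\mu_i\gtrsim1$ off $\cI_0$ for large $n,T$.

By \eqref{semi}, $\mathsf m(\Delta\xi_i)$ is Lipschitz in each $\eps_{is}$ with constant $\lesssim\sqrt{\ell_0}/T$. Its Doob martingale differences therefore have $L^4$ norm $\lesssim\sqrt{\ell_0}/T$. Define
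\[
\Upsilon_i=\ell_0^{-1/2}|\mathsf m(\Delta\xi_i)-\mu_i|+|\overline{\Delta\xi_i}|+T^{-1}\|\Xi_i\cF'\|.
\]
Apply Burkholder's inequality to each of the three terms, to the last one conditionally on $\cF$. Since $\E\|\cF\|_F^4\lesssim T^2$, this gives $\E\Upsilon_i^4\lesssim T^{-2}$.

\emph{The feasible statistic.} Let $P$ be the projector on the row space of $f$. By \eqref{eig},
\[
Y_i-\wh\lambda_i'f=Y_i(I-P)=\Xi_i-\Xi_iP-\lambda_i'H^{-1}\mathcal E(I-P).
\]
By \eqref{cov}, $T^{-1/2}\|\mathcal E\|=O_p(\sqrt\varrho)$. Also
\[
T^{-1/2}\|\Xi_iP\|\le\|\wh\Gamma_0^{-1/2}\|\;T^{-1}\|\Xi_i(H\cF+\mathcal E)'\|.
\]
Let $\mathcal K=\{i:\|Y_i\|^2\le\ell_0T\}$, and note that $\|\Xi_i\|\le\|Y_i\|+M\|\cF\|$. By \eqref{eig} and \eqref{semi}, there is a variable $\mathcal L=O_p(1)$, the same for all $i$, such that for $i\in\mathcal K$
\begin{equation}\label{feas}
\|\wh\lambda_i\|\le\mathcal L\sqrt{\ell_0},\qquad|\mathsf m(Y_i-\wh\lambda_i'f)-\mu_i|\le\mathcal L\big(\ell_0\sqrt\varrho+\sqrt{\ell_0}\,\Upsilon_i\big).
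\end{equation}

\emph{Counting errors.} For large $n,T$, any misclassified $i\in\mathcal K$ has $|\mathsf m(Y_i-\wh\lambda_i'f)-\mu_i|\ge\ell_0^{-1/2}/2$. Recall that $\ell_0\sqrt\varrho\le\ell_0^{-1}$. So with probability tending to one, \eqref{feas} forces $\Upsilon_i\ge1/(4\mathcal L\ell_0)$ for all such $i$. Their proportion is then at most
\[
(4\mathcal L\ell_0)^4\,n^{-1}\sum_i\Upsilon_i^4=O_p(\ell_0^4T^{-2}).
\]
Next, $\|Y_i\|^2/T$ has bounded mean. So \eqref{var} and Chebyshev's inequality give $\PP(i\notin\mathcal K)\lesssim T^{-1}$. Since $\wh\cI_0\subset\mathcal K$,
\begin{equation}\label{count}
n^{-1}|\wh\cI_0\setminus\cI_0|=O_p(\ell_0^4T^{-2}),\qquad n^{-1}|\cI_0\setminus\wh\cI_0|=O_p(T^{-1}).
\end{equation}
By \eqref{count} and Lemma~\ref{l:pc}(ii),
\begin{equation}\label{lost}
n^{-1}\sum_{i\in\cI_0\setminus\wh\cI_0}\|\wh\lambda_i\|^2=O_p(\varrho^2).
\end{equation}
With Assumption~\ref{A5}(a) and Lemma~\ref{l:pc}(ii), this gives $\|\wh Q^{-1}\|=O_p(1)$.

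\emph{The weighted sum.} Write the sum over $\wh\cI_0$ as the sum over $\cI_0$, minus the sum over $\cI_0\setminus\wh\cI_0$, plus the sum over $\wh\cI_0\setminus\cI_0$. The first contributes $O_p(s_0(n^{-1/2}+T^{-1}))$, by Lemma~\ref{l:noise}(i) applied with $g_i$ set to zero off $\cI_0$. The second contributes $O_p(s_0\varrho)$, by \eqref{lost} and the Cauchy--Schwarz inequality. For the third, $\E\zeta_i^4\lesssim s_1^4$ off $\cI_0$. So \eqref{feas}, \eqref{count} and H\"older's inequality bound its contribution by
\[
\mathcal L\sqrt{\ell_0}\,\Big(\frac{|\wh\cI_0\setminus\cI_0|}n\Big)^{3/4}\Big(\frac1n\sum_{i\notin\cI_0}\zeta_i^4\Big)^{1/4}=O_p\big(s_1\ell_0^{7/2}T^{-3/2}\big)=O_p(s_1T^{-1}).
\]
This completes the proof. \hfill$\Box$

\end{document}
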